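# What Rounded Prices Reveal About the Volatility Distribution at a Fixed Sampling Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what can be learned about the marginal law of stochastic volatility when prices are rounded to a grid of mesh $\delta$. The sampling frequency is fixed, volatility is stationary and independent of the Gaussian price innovations, and there is no drift or price jump. We show that the law of the whole rounded path determines the expectations of cubic option payoffs struck on the grid, together with the linear and quadratic ones, and locally nothing else about the volatility marginal. For every $\delta>0$, among volatilities bounded away from zero and infinity, the moments of the conditional standard deviation of orders 1, 2, and 3 are identified, and no moment of another nonzero real order is. For bounded, mixing volatility with a negative moment bound and a density of Sobolev smoothness $s$, the minimax mean integrated squared error from $N$ returns has order $(\delta^2+1/\log N)^{2s}$ for small $\delta$. The error that remains for large $N$ is asymptotic to an explicit constant times $(\delta/3\pi)^{4s}$. Estimators linear in the realized Laplace transform lose exactly the factor $3^{4s}$. Explicit estimators attain both bounds.

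KEY WORDS: Aliasing; Identification; Minimax risk; Realized Laplace transform; Round-off error; Stochastic volatility.

## 1. INTRODUCTION

Consider a price with dynamics $\sigma_t\,dW_t$, where $\sigma$ is stationary and independent of the Brownian motion $W$. When it is sampled at spacing $1/n$ and multiplied by $\sqrt n$, its increments take the form

$$X_j-X_{j-1}=Y_j=\sqrt{V_j}\,Z_j. \tag{1}$$

Here $V_j$ is the average of $\sigma_t^2$ over the $j$th interval and the $Z_j$ are standard normal. The law of one return determines the law of $V_j$, because $\mathbb E\cos(\sqrt{2u}\,Y_j)=\mathbb E e^{-uV_j}$.

Todorov and Tauchen (2012a) call the sample average of these cosines the realized Laplace transform. Todorov and Tauchen (2012b) invert it to estimate the volatility density. One reason they give for preferring this to deconvolution of log squared returns is practical: discrete prices produce many zero returns, which trouble a logarithm but not a cosine. Their theory, however, assumes exact prices. This article asks what the transform can recover when prices do lie on a grid, and how much more any other method can recover.

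We answer both questions in model (1), with $n$ fixed and grid mesh $\delta$. The mean of the transform carries exactly the numbers $\mathbb E(Y_1-k\delta)_+$, $k\in\mathbb Z$. The law of the whole rounded path also determines $\mathbb E(Y_1-k\delta)_+^2$ and $\mathbb E(Y_1-k\delta)_+^3$. The sequence stops at the third power. Every Markov volatility that satisfies a local minorization condition has a stationary twin with a different marginal law and exactly the same law of rounded prices. This holds however fine the grid is.

For bounded, mixing volatility with a smooth density, we measure the loss sharply as $\delta\to0$. Methods linear in the transform perform as if the characteristic function of $V_j$ were known up to frequency $\pi^2/\delta^2$. The best methods perform as if it were known up to $9\pi^2/\delta^2$.

The number three has a simple explanation. Distant rounded prices are nearly unbiased for the current unrounded price, both forward and backward in time. The past and the future therefore each supply one linear factor in a rounding error, and each factor raises the degree of the identified payoffs by one. For the converse, we use the heat equation to change the joint law of three consecutive variances. The density of the two intermediate prices then changes by a mixed derivative whose integral over every pair of rounding cells is zero.

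Earlier volatility density estimators include those of Van Es, Spreij, and Van Zanten (2003), Comte and Genon-Catalot (2006), and Brenner Miguel (2022). Van Zanten and Zareba (2008) treat a fixed sampling frequency, as we do. These articles use exact prices, and their logarithmic rates go back to Fan (1991). Rounded diffusions are studied under in-fill asymptotics by Delattre and Jacod (1997), Li and Mykland (2007), and Rosenbaum (2009). The last article exploits the fact that rounding preserves the mean absolute return, which is the first of our three moments. Christensen, Thyrsgaard, and Veliyev (2019) estimate the volatility distribution from noisy prices, also under in-fill. We know of no earlier description of what the whole rounded path identifies, or of the associated minimax risk.

Several tools are classical. Aliasing under rounding underlies the correction of Sheppard (1898) and the theory in Widrow and Kollár (2008). Recovering an efficient price from a long-horizon forecast is the idea of Beveridge and Nelson (1981) and Hasbrouck (1993). For a single return, nonidentification reflects the Müntz–Szász condition $\sum k^{-2}<\infty$. Our functions with prescribed Laplace zeros use the multiplier method of Ingham (1934) and Fattorini and Russell (1971).

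Section 2 gives the assumptions and results. Section 3 concludes. The proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Setup and Definitions

Let (1) hold for $j\in\mathbb Z$. The rounded prices, rounded returns, and rounding errors are

$$P_j=\delta\lfloor X_j/\delta+1/2\rfloor,\qquad D_j=P_j-P_{j-1},\qquad e_j=(X_j-P_j)/\delta .$$

The mesh $\delta>0$ is known, and we observe $D_1,\dots,D_N$.

**Assumption A.** The sequence $V=(V_j)$ is positive and strictly stationary, with $\mathbb EV_0^{3/2}<\infty$. The $Z_j$ are iid standard normal, $X_0$ is uniform on $[-\delta/2,\delta/2)$, and $V$, $Z$, and $X_0$ are independent.

The uniform starting point makes $(D_j)$ stationary. We write $\mu$ for the law of $V_0$ and $\alpha_k$ for the strong mixing coefficients of $V$. The realized Laplace transform of the observed returns is

$$\widehat{\mathcal L}(u)=\frac1N\sum_{j=1}^N\cos(\sqrt{2u}\,D_j), \tag{2}$$

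an entire function of $u$. For an integer $m\ge1$, we also use the returns over the $m$ preceding and $m$ following periods:

$$D_j^-=P_{j-1}-P_{j-1-m},\qquad D_j^+=P_{j+m}-P_j .$$

For density estimation we need more structure. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, and put

$$|f|_s^2=\frac1{2\pi}\int|\omega|^{2s}\Big|\int e^{\mathrm i\omega v}f(v)\,dv\Big|^2d\omega .$$

Fix $s>1/2$, $\kappa>s+1/2$, $b>0$, $M>b^{-\kappa}$, $M'\ge2$, and $L>0$.

**Assumption B.**

- B1. $V_0$ has a density $f$ that vanishes outside $(0,b]$, and $\int v^{-\kappa}f(v)\,dv\le M$.
- B2. $|f|_s\le L$.
- B3. $\sum_{k\ge1}\alpha_k\le M'$.

Let $L_0$ be the infimum of $|f|_s$ over densities satisfying B1. It is finite, and we take $L>L_0$. For $s=1$, the condition $f(v)=O(v)$ near zero in Todorov and Tauchen (2012b) gives a finite negative moment of the required order. The upper bound $b$ is an additional restriction.

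### 2.2 Identification

Define

$$g_{r,k}(v)=\mathbb E(\sqrt v\,Z_0-k\delta)_+^r,\qquad r=1,2,3,\quad k\in\mathbb Z. \tag{3}$$

For a compact interval $I\subset(0,\infty)$ of positive length, let $\mathcal N(I)$ be the space of real $C^\infty$ functions $\rho$ supported in $I$ with $\int\rho=0$ and $\int g_{r,k}\,\rho=0$ for all $r,k$ in (3).

**Theorem 1.** Let Assumption A hold, and let $\delta>0$ be arbitrary.

(a) The law of $(D_j)_{j\ge1}$ determines $\mathbb Eg_{r,k}(V_0)$ for $r=1,2,3$ and all $k$. The function $u\mapsto\mathbb E\widehat{\mathcal L}(u)$, $u\ge0$, determines and is determined by the numbers with $r=1$.

(b) Suppose that $V$ is a Markov chain, that $\mu(I)>0$, and that for some $c>0$,

$$\mathbb P(V_1\in dv\mid V_0=u)\ge c\,1_I(v)\,dv,\qquad u\in I. \tag{4}$$

The space $\mathcal N(I)$ is infinite dimensional. For each $\rho\in\mathcal N(I)$ and all sufficiently small $|\varepsilon|$, there is a sequence $V'$ satisfying Assumption A that has marginal law $\mu+\varepsilon\rho(v)\,dv$ and generates the same law of $(D_j)$ as $V$. Its mixing coefficients satisfy $\alpha_k'\le\alpha_{k-6}$ for $k\ge7$.

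The two parts are complementary. By (a), a smooth perturbation of $\mu$ on $I$ can be invisible only if it lies in $\mathcal N(I)$. By (b), a small multiple of every such perturbation is invisible. Condition (4) holds, for example, when $\log V_j$ is a stationary Gaussian autoregression of order one, however persistent.

Call $\mathbb Eg(V_0)$ *identified* if it is determined by the law of $(D_j)$ among all models satisfying Assumption A in which $\mu$ has compact support in $(0,\infty)$.

**Corollary 1.** Let $\delta>0$.

(a) For continuous $g$ on $(0,\infty)$, $\mathbb Eg(V_0)$ is identified if and only if $g$ is a locally uniform limit of linear combinations of $1$ and the functions (3).

(b) For real $a$, $\mathbb EV_0^{a/2}$ is identified if and only if $a\in\{0,1,2,3\}$.

Both statements remain true if only finitely dependent sequences $V$ are allowed.

Thus the mean, variance, and skewness of $\sqrt{V_0}$ survive rounding to any grid. Its kurtosis, and the variance of $V_0$, survive on no grid. The third moment is given by

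$$\sqrt{8/\pi}\;\mathbb EV_0^{3/2}=\lim_{m\to\infty}\mathbb E\Big[|D_1|\Big\{D_1^2+\frac{\delta^2}2+3D_1(D_1^-+D_1^+)+6D_1^-D_1^+\Big\}\Big]. \tag{5}$$

### 2.3 Estimation of the Density

We estimate $\Psi(\omega)=\mathbb Ee^{\mathrm i\omega V_0}$ and invert it. For $\omega>0$, put $\theta=(1-\mathrm i)\sqrt\omega$ and $t=\delta\theta$, so that $\mathbb E(e^{\mathrm i\theta Y_j}\mid V)=e^{\mathrm i\omega V_j}$. The first estimator applies a Sheppard correction to (2) at an imaginary argument:

$$\widehat\Psi_1(\omega)=\Big(\frac{t/2}{\sin(t/2)}\Big)^2\widehat{\mathcal L}(-\mathrm i\omega). \tag{6}$$

The second weights each return by its past and future. With $m=\lfloor N^{1/4}\rfloor$, set

$$\widehat\Psi_3(\omega)=\frac1{N-2m}\sum_{j=m+1}^{N-m}\ell_1(-D_j^-/\delta)\,\ell_2(-D_j^+/\delta)\,e^{\mathrm i\theta D_j}, \tag{7}$$

$$\ell_l(x)=\frac{t^2}{4\pi l\sin(t/2)}\Big\{1+(t-2\pi l)\Big(\mathrm ix-\frac12\cot\frac t2\Big)\Big\},\qquad l=1,2.$$

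For $p\in\{1,3\}$, $\delta\le e^{-2}$, and $\eta=1/\log(1/\delta)$, define

$$\widehat f_p(v)=\frac1\pi\operatorname{Re}\int_0^{R_p}e^{-\mathrm i\omega v}\widehat\Psi_p(\omega)\,d\omega,\qquad R_p=\min\Big\{\frac{(1-\eta)^2p^2\pi^2}{\delta^2},\ \frac{\log N}{10b}\Big\}. \tag{8}$$

The maximal risk of an estimator is the supremum of $\mathbb E\|\widehat f-f\|^2$ over all models satisfying Assumptions A and B. Let $\mathcal R_3(N,\delta)$ be its infimum over all estimators.

Let $\mathcal R_1(N,\delta)$ be the infimum over *linear* estimators $N^{-1}\sum_jF(v,D_j)$, where $F$ is nonrandom and the summands have finite means. This class contains $\widehat f_1$. It also contains the estimator of Todorov and Tauchen (2012b) for every nonrandom regularization parameter.

**Theorem 2.** Let $p\in\{1,3\}$.

(a) There are positive $K$, $N_0$, and $\delta_0$, depending only on the constants in Assumption B, such that for $N\ge N_0$ and $0<\delta\le\delta_0$,

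$$K^{-1}\Big(\delta^2+\frac1{\log N}\Big)^{2s}\le\mathcal R_p(N,\delta)\le K\Big(\delta^2+\frac1{\log N}\Big)^{2s}. \tag{9}$$

(b) As $\delta\to0$, uniformly over $N$ with $\delta^2\log N\ge90\pi^2b$,

$$\mathcal R_p(N,\delta)=(1+o(1))\,(L^2-L_0^2)\Big(\frac{\delta}{p\pi}\Big)^{4s}. \tag{10}$$

The lower bound in (10) holds uniformly over all $N$. The estimator $\widehat f_p$ attains the upper bounds in (9) and (10).

Rounding therefore leaves the logarithmic rate intact exactly when $\delta^2\log N$ stays bounded. Beyond that point, more data no longer improve the order of the risk. The floor for linear estimators is $3^{4s}$ times the floor for all estimators, a factor of 81 when $s=1$. The estimators use $b$ but none of the other constants in Assumption B. The constant $90\pi^2$ is not optimized, and (10) should be read as a description of the floor rather than of moderate samples.

The weights in (7) have a direct meaning. Rounding mixes the frequency $\theta$ with its aliases $\theta+2\pi k/\delta$. For $k<0$, the $k$th alias changes from exponentially damped to exponentially amplified at $\omega=k^2\pi^2/\delta^2$. The weight built from the past removes the alias $k=-1$, and the weight built from the future removes $k=-2$. The lower bound shows that no other use of the data does better.

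## 3. CONCLUSION

At a fixed sampling frequency, price discreteness makes the volatility distribution only partially identified. The realized Laplace transform retains piecewise linear payoffs of the return, and the full path retains piecewise cubic ones. This difference triples the effective fineness of the price grid in the minimax risk.

The negative results carry over to any larger class of models, such as one that allows jumps and leverage. The positive results use the independence in Assumption A. The twin in Theorem 1(b) need not be Markov, so restrictions on the dynamics may restore identification. Our lower bound for all estimators also does not cover in-fill asymptotics, where neighboring variances become equal. Finally, we have not found the exact constant in (9) when $\delta^2\log N$ is below the threshold in Theorem 2(b).

## APPENDIX: PROOFS

Throughout, $K$ denotes a constant that may change from line to line. In Sections A.4 and A.5 it does not depend on $N$, $\delta$, $\omega$, or the model.

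### A.1 Proof of Theorem 1(a)

Modulo one, $e_j$ equals $e_0$ plus a function of $(V,Z)$. Hence each $e_j$ is uniform on $[-1/2,1/2)$ and independent of $(V,Z)$, and $(V_j,Z_j,e_j,D_j)$ is stationary.

Put $\epsilon(S)=\exp(-2\pi^2S/\delta^2)$. By its Fourier series, a normal law with variance $S/\delta^2$, reduced modulo one, is within total variation distance $K\epsilon(S)$ of the uniform law. Here $K$ is universal.

Let $\mathcal G_j=\sigma(V,e_{j-1},Z_j)$ and $S_j^\pm=\sum_{l=1}^mV_{j\pm l}$. Given $\mathcal G_j$, the variables $D_j^-$ and $D_j^+$ are functions of $(Z_l)_{l<j}$ and $(Z_l)_{l>j}$, respectively, so they are conditionally independent. Moreover,

$$D_j^+=X_{j+m}-X_j+\delta e_j-\delta e_{j+m},\qquad D_j^-=X_{j-1}-X_{j-1-m}+\delta e_{j-1-m}-\delta e_{j-1}.$$

The increments of $X$ here are conditionally centered normal. Applying the total variation bound to $e_{j+m}$ and $e_{j-1-m}$ gives

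$$\big|\mathbb E(D_j^+/\delta\mid\mathcal G_j)-e_j\big|\le K\epsilon(S_j^+),\qquad \big|\mathbb E(-D_j^-/\delta\mid\mathcal G_j)-e_{j-1}\big|\le K\epsilon(S_j^-). \tag{A.1}$$

For the rest of this subsection, rescale so that $\delta=1$. By the ergodic theorem and positivity, $S_1^\pm\to\infty$ almost surely as $m\to\infty$. By (A.1), conditional independence, and bounded convergence, the law of $(D_j)$ determines the expectations of

$$1_{\{D_1=k\}},\qquad(e_1-e_0)1_{\{D_1=k\}},\qquad e_0e_11_{\{D_1=k\}} .$$

With $u=Y_1-k$, the event $D_1=k$ means $e_0+u\in[-1/2,1/2)$, and on it $e_1=e_0+u$. Integrating over $e_0$, the three expectations are $\mathbb EB_r(Y_1-k)$, where

$$B_1(u)=(1-|u|)_+,\qquad B_2(u)=uB_1(u),\qquad B_3(u)=\tfrac1{12}B_1(u)^3-\tfrac14u^2B_1(u).$$

Each $B_r$ is a continuous piecewise polynomial of degree $r$, with knots $-1,0,1$, that vanishes outside $[-1,1]$. Let $c_1=c_2=1$ and $c_3=-1/6$. Comparing leading coefficients shows that

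$$B_r(u)-c_r\{(u+1)_+^r-2u_+^r+(u-1)_+^r\}$$

is a linear combination of the functions $(u-l)_+^{r'}$ with $1\le r'<r$ and $|l|\le1$.

Let $M_r(k)=\mathbb Eg_{r,k}(V_0)$. Once the sequences $M_{r'}$, $r'<r$, are known, so is the second difference of $M_r$. Since $M_r(k)\to0$ as $k\to\infty$, this determines $M_r$. Induction proves the first claim.

For $r=1$, the second difference is $\mathbb P(D_1=k)$. The law of $D_1$ is symmetric, so it is equivalent to its cosine transform $\mathbb E\widehat{\mathcal L}$. This proves the second claim.

Formula (5) follows from (A.1) and the identity

$$\sum_k|k|\{(k^2+\tfrac12)B_1+3kB_2-6B_3\}(y-k)=|y|^3,$$

which is checked by expanding the two terms $k=\lfloor y\rfloor$ and $k=\lfloor y\rfloor+1$. ∎

### A.2 Proof of Theorem 1(b)

Let $\phi_v$ be the $N(0,v)$ density. Let $\mathcal H$ be the real $C^\infty$ functions on $\mathbb R$ with compact support in $[0,\infty)$. These functions vanish to infinite order at zero, which justifies the differentiations and integrations by parts below. For $h\in\mathcal H$, put

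$$q_h(y)=\int_0^\infty\phi_v(y)h(v)\,dv .$$

The heat equation gives $q_{h'}=-q_h''/2$. Call $h$ *$p$-null* if $q_h$ and its first $p-1$ derivatives vanish on $\delta\mathbb Z$.

The heat equation also gives

$$g_{1,k}'(v)=\tfrac12\phi_v(k\delta),\qquad g_{r,k}''(v)=\tfrac14(-1)^{r+1}r!\,\phi_v^{(3-r)}(k\delta).$$

Integrating by parts,

$$h\text{ is 1-null}\iff\int g_{1,k}h'=0\ \ \forall k,\qquad h\text{ is 3-null}\iff\int g_{r,k}h''=0\ \ \forall r,k. \tag{A.2}$$

To construct null functions we substitute $\lambda=1/(2v)$:

$$h(v)=v^{-3/2}H\Big(\frac1{2v}\Big)\quad\Longrightarrow\quad q_h(y)=\sqrt{2/\pi}\;Q(y^2),\qquad Q(z)=\int e^{-\lambda z}H(\lambda)\,d\lambda. \tag{A.3}$$

**Lemma 1.** Every open interval in $(0,\infty)$ contains the support of a 3-null $h\in\mathcal H$ for which $Q$ has a zero of order exactly two at the origin.

*Proof.* Take $\lambda_0>0$ and $a_l=cl^{-3/2}$, and define the entire function

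$$Q(z)=z^2e^{-\lambda_0z}\Big(\frac{\sin(\pi\sqrt z/\delta)}{\sqrt z}\Big)^3\prod_{l\ge1}\frac{\sinh(a_lz)}{a_lz}.$$

The cubed factor is $O(e^{K\sqrt{|z|}})$. On the imaginary axis each factor of the product has modulus at most one, and at most $1/2$ when $a_l|z|\ge2$. The product is therefore $O(e^{-c'|z|^{2/3}})$ there.

So $e^{\lambda_0z}Q(z)$ has exponential type at most $\sum a_l$ and decreases rapidly on that axis. By the Paley–Wiener theorem, $Q$ is the Laplace transform of a real smooth $H$ supported within distance $\sum a_l$ of $\lambda_0$. Choose $\lambda_0$ and $c$ to fit the interval, and apply (A.3). ∎

Applying Lemma 1 on disjoint subintervals and using (A.2) shows that $\mathcal N(I)$ is infinite dimensional.

**Lemma 2.** Let $h\in\mathcal H$ be 3-null, let $w\in\mathcal H$ have integral one, and put

$$\Gamma(v_1,v_2,v_3)=(\partial_{v_2}-\partial_{v_1})(\partial_{v_2}-\partial_{v_3})\,[w(v_1)h(v_2)w(v_3)].$$

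The three marginals of $\Gamma$ are $0$, $h''$, and $0$. For all real $x_0,x_3$ and all rounding cells $C,C'$,

$$\int_C\int_{C'}\int\prod_{l=1}^3\phi_{v_l}(x_l-x_{l-1})\,\Gamma(v)\,dv\,dx_2\,dx_1=0. \tag{A.4}$$

*Proof.* The marginals follow from $\int w'=\int h'=\int h''=0$. Put $y_l=x_l-x_{l-1}$ and $d_l=\partial/\partial y_l$. The innermost integral in (A.4) equals

$$\tfrac14(d_2^2-d_1^2)(d_2^2-d_3^2)\,[q_w(y_1)q_h(y_2)q_w(y_3)].$$

Since $\partial_{x_1}=d_1-d_2$ and $\partial_{x_2}=d_2-d_3$, this is $\partial_{x_1}\partial_{x_2}U$ with

$$U=-\tfrac14(d_2+d_1)(d_2+d_3)\,[q_w(y_1)q_h(y_2)q_w(y_3)].$$

Its integral over $C\times C'$ is an alternating sum of the values of $U$ at the four corners. At each corner $y_2\in\delta\mathbb Z$. Every term of $U$ contains $q_h(y_2)$, $q_h'(y_2)$, or $q_h''(y_2)$, so all four values are zero. ∎

*Construction of the twin.* Let $\rho\in\mathcal N(I)$. Since $g_{2,0}(v)=v/2$, we have $\int\rho=\int v\rho=0$. Thus $\rho=h''$ with $h$ smooth and supported in $I$, and $h$ is 3-null by (A.2). Form $\Gamma$ with $w$ supported in $I$.

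Toss an independent fair coin at each integer. Call $\{j+1,j+2,j+3\}$ a *block* if the tosses at $j,\dots,j+3$ are $1,0,0,0$. Blocks are disjoint, and the flanking sites $j$ and $j+4$ lie in no block. Condition on the coins and on the variances outside the blocks. By the Markov property, the triples in the blocks are then independent, with laws $\beta(V_j,V_{j+4};\cdot)$. Here $\beta$ is the conditional law of $(V_1,V_2,V_3)$ given $(V_0,V_4)$.

By (4), the law of $(V_0,\dots,V_4)$ dominates $c^4\mu|_I\otimes\mathrm{Leb}|_{I^4}$. Hence $\mu|_I\otimes\mathrm{Leb}|_I$ has a density $\gamma$ with respect to the law of $(V_0,V_4)$, and $\beta\ge c^4\gamma\,\mathrm{Leb}|_{I^3}$ almost surely. So there is a set $E$, with $\pi_E=\mathbb P\{(V_0,V_4)\in E\}>0$, on which $\beta$ dominates a fixed positive multiple of $\mathrm{Leb}|_{I^3}$.

Define $V'$ by keeping $V$ outside the blocks and drawing the triples independently from

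$$\beta(V_j,V_{j+4};dv)+\frac{16\varepsilon}{\pi_E}\,1_E(V_j,V_{j+4})\,\Gamma(v)\,dv. \tag{A.5}$$

For small $|\varepsilon|$ this is a probability measure. The sequence $V'$ is stationary. A site is the middle of a block with probability $1/16$, so by Lemma 2 the marginal of $V'$ is $\mu+\varepsilon\rho\,dv$. We can realize $V_j'$ as a function of the variances, coins, and auxiliary iid uniforms at sites within distance three of $j$. This gives $\alpha_k'\le\alpha_{k-6}$.

It remains to compare the observations. Condition again on the coins and the outside variances. Choose $j_0\le0$ and $j_1\ge N$ so that $\{j_0+1,\dots,j_1\}$ cuts no block. In both models $e_{j_0}$ is uniform and independent of all variances and innovations. After subtracting $P_{j_0}$, the price therefore starts from the same law. It then moves by independent steps, each a single period or a block.

Single periods have the same transition law in both models. By (A.4), a block has the same conditional law of $(P_{j+1},P_{j+2},X_{j+3})$ given $X_j$. Composing these transitions shows that $(D_1,\dots,D_N)$ has the same law in both models, for every $N$. ∎

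### A.3 Proof of Corollary 1

Sufficiency in both parts follows from Theorem 1(a), since $g_{r,0}(v)$ is a positive multiple of $v^{r/2}$. For necessity, it is enough to find a smooth 3-null $h$, compactly supported in $(0,\infty)$, with $\int gh''\ne0$. Theorem 1(b), applied to iid uniform variances, then gives two finitely dependent models with the same observations and different values of $\mathbb Eg(V_0)$.

(a) Suppose $g$ is outside the closed span. The Hahn–Banach theorem gives a signed measure $\nu$, compactly supported in $(0,\infty)$, that annihilates the span but not $g$. Then $\nu=h''$ for a continuous compactly supported $h$, and the integration by parts in (A.2) shows that $h$ is 3-null.

Convolve the corresponding $H$ with a smooth approximate identity of small support. This multiplies $Q$ by an entire function, so the resulting smooth functions $h_l$ are 3-null. They converge uniformly to $h$ and have supports in a fixed compact set. The $h_l''$ are bounded in $L^1$ because $H''$ is a finite measure. Hence $\int gh_l''\to\int g\,d\nu\ne0$.

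(b) Let $a\notin\{0,1,2,3\}$ and $a'=(3-a)/2$, so $a'\notin\{0,1\}$. Take $H$ from Lemma 1 and translate it to the right by $\tau$, which preserves the zeros of $Q$. Integration by parts and (A.3) show that $\int v^{a/2}h''$ is a nonzero multiple of

$$a(a-2)\int(\lambda+\tau)^{a'}H(\lambda)\,d\lambda .$$

Since $Q(0)=Q'(0)=0$, the integral is asymptotic to $\tfrac12a'(a'-1)Q''(0)\tau^{a'-2}$ as $\tau\to\infty$. It is therefore nonzero for large $\tau$. ∎

### A.4 The Upper Bounds in Theorem 2

Fix $0<\omega\le R_p$. Put $x=\delta\sqrt\omega\le(1-\eta)p\pi$ and $t_k=t+2\pi k$, where $t=(1-\mathrm i)x$.

*Aliasing.* We have $D_j=Y_j+\delta e_{j-1}-\delta e_j$, and $e_j=e_{j-1}+Y_j/\delta$ modulo one. For bounded functions $A_1,A_2$, the Fourier series of a convolution on the circle gives

$$\mathbb E\{A_1(e_{j-1})A_2(-e_j)e^{\mathrm i\theta D_j}\mid V,Y_j\}=\sum_k\widetilde A_1(t_k)\widetilde A_2(t_k)\,e^{\mathrm it_kY_j/\delta},$$

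where $\widetilde A(z)=\int_{-1/2}^{1/2}A(u)e^{\mathrm izu}du$. The series converges absolutely, by the Cauchy–Schwarz inequality.

At $t_k$, the functions $1$ and $\mathrm iu-\frac12\cot(t/2)$ have transforms

$$\frac{2(-1)^k\sin(t/2)}{t_k}\qquad\text{and}\qquad-\frac{2(-1)^k\sin(t/2)}{t_k^2}.$$

Hence $\widetilde\ell_l(t_k)=(-1)^k(1+k/l)(t/t_k)^2$.

For $p=1$ take $A_1=A_2=(t/2)/\sin(t/2)$, and for $p=3$ take $A_l=\ell_l$. Averaging over $Y_j$,

$$\mathbb E\{A_1(e_{j-1})A_2(-e_j)e^{\mathrm i\theta D_j}\mid V\}=G(V_j),\qquad G(v)=\sum_kc_ke^{-t_k^2v/(2\delta^2)}, \tag{A.6}$$

where $c_k=(t/t_k)^2$ for $p=1$, and $c_k=(1+k)(1+k/2)(t/t_k)^4$ for $p=3$.

The term $k=0$ is $e^{\mathrm i\omega v}$, and $c_k=0$ for $-p<k<0$. For every other $k$,

$$|t_k|^2\ge2\pi^2k^2,\qquad\operatorname{Re}t_k^2=4\pi k(x+\pi k)\ge4\pi^2\eta .$$

Thus $\sum|c_k|\le K$ and $|G|\le K$. By B1,

$$|\mathbb EG(V_0)-\Psi(\omega)|\le K\,\mathbb Ee^{-2\pi^2\eta V_0/\delta^2}\le K(\delta^2/\eta)^\kappa. \tag{A.7}$$

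*Sampling error.* By B3 and the covariance inequality for bounded mixing variables, the sample average of the $G(V_j)$ has variance at most $K/N$. Likewise, a sum $S$ of $l$ consecutive variances has variance at most $Kl$. Its mean is at least $lM^{-1/\kappa}$, by Jensen's inequality. Chebyshev's inequality and $\delta\le1$ give

$$\mathbb E\,\epsilon(S)\le K/l. \tag{A.8}$$

Let $p=3$, and let $\zeta_j$ be the summand in (7). On the segment $0<x\le3\pi$ we have $|\sin(t/2)|\ge x/K$, so $|\ell_l(u)|\le K(1+x|u|)$. Also $|e^{\mathrm i\theta D_j}|\le Ke^{\sqrt\omega Y_j}$. Since the $\ell_l$ are affine, (A.1), conditional independence, (A.6), and (A.8) yield

$$\mathbb E\,|\mathbb E(\zeta_j\mid V)-G(V_j)|^2\le Ke^{b\omega}/m. \tag{A.9}$$

Next,

$$|\zeta_j|\le K\big(1+\sqrt\omega\,|X_{j-1}-X_{j-1-m}|\big)\big(1+\sqrt\omega\,|X_{j+m}-X_j|\big)e^{\sqrt\omega Y_j}.$$

Let $\mathcal F_j=\sigma(V;\,e_l,Z_l,\ l\le j)$. Innovations after time $j$ are independent of $\mathcal F_j$, so

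$$\mathbb E(|\zeta_j|^2\mid\mathcal F_{j-1-m})\le\Lambda^2:=K(1+\omega m)^2e^{2b\omega}.$$

Suppose $j'-j=2m+1+l$ with $l\ge1$. The variable $\mathbb E(\zeta_{j'}\mid\mathcal F_{j'-1-m})$ is a function of $(V,e_{j'-1-m})$ bounded by $\Lambda$. Given $\mathcal F_{j+m}$, the law of $e_{j'-1-m}$ is within $K\epsilon(S)$ of uniform, where $S$ is the sum of the $l$ intervening variances. As $\zeta_j$ is $\mathcal F_{j+m}$-measurable, (A.8) gives

$$\mathbb E\,|\operatorname{cov}(\zeta_j,\zeta_{j'}\mid V)|\le K\Lambda^2/l .$$

The remaining covariances are at most $\Lambda^2$. Therefore

$$\mathbb E\operatorname{var}(\widehat\Psi_3(\omega)\mid V)\le K\Lambda^2(m+\log N)/N. \tag{A.10}$$

For $p=1$, the law of $D_j$ given $V$ is symmetric, so the summand of (6) has conditional mean exactly $G(V_j)$. The argument for (A.10) applies with $m=0$. In both cases, we obtain

$$\mathbb E|\widehat\Psi_p(\omega)-\Psi(\omega)|^2\le K(\delta^2/\eta)^{2\kappa}+K(1+\omega)^2e^{2b\omega}N^{-1/4}.$$

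*Integration.* By Plancherel's theorem and the choice of $R_p$,

$$\mathbb E\|\widehat f_p-f\|^2\le\frac1\pi\int_{R_p}^\infty|\Psi|^2+K\delta^{4\kappa-2}\eta^{-2\kappa}+KN^{-1/20}\log^3N. \tag{A.11}$$

The second term is $o(\delta^{4s})$ because $\kappa>s+1/2$. The first is at most

$$R_p^{-2s}\Big\{L^2-\frac1\pi\int_0^{R_p}\omega^{2s}|\Psi|^2\Big\}. \tag{A.12}$$

This proves the upper bound in (9).

The expression in braces is at most $L^2-L_0^2+o(1)$, uniformly in $f$, as $R_p\to\infty$. To see this, take any sequence of densities satisfying B1 and B2 and any cutoffs tending to infinity. A subsequence converges weakly to a law on $[0,b]$. By Fatou's lemma, its squared seminorm is at most the lower limit of the subtracted integrals. The limit therefore has a density, and it satisfies B1 by lower semicontinuity. Its squared seminorm is thus at least $L_0^2$.

When $\delta^2\log N\ge90\pi^2b$, we have $R_p=(1-\eta)^2p^2\pi^2/\delta^2$, and the last term of (A.11) is $o(\delta^{4s})$. The upper bound in (10) follows. ∎

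### A.5 The Lower Bounds in Theorem 2

*A base density.* Fix $L_1\in(L_0,L)$. For a large integer $k_0$, the density proportional to $v^{k_0}(b-v)^{\lceil s\rceil}$ on $(0,b)$ has finite seminorm. Its moment of order $-\kappa$ is below $M$, because that moment tends to $b^{-\kappa}$ as $k_0\to\infty$. Mix a small amount of it into a density that satisfies B1 and has seminorm below $L_1$. We obtain a density $f_0$ on $(0,b]$ with

$$|f_0|_s<L_1,\qquad\int v^{-\kappa}f_0<M,\qquad f_0(v)\ge c\,v^{k_0}\ \text{ on }(0,b/2]. \tag{A.13}$$

The sharp constant requires null functions that oscillate as slowly as possible.

**Lemma 3.** Let $p\in\{1,3\}$ and $\varepsilon>0$. There are $p$-null functions $h_\delta\in\mathcal H$, $0<\delta\le1$, supported in $[0,b/2]$, such that for all integers $l,k\ge0$:

(i) $|h_\delta^{(l)}(v)|\le K_{l,k}\,\delta^{-2l}v^k$ for $v>0$;

(ii) $\delta^{2l}\|h_\delta^{(l)}\|\to n_l\in(0,\infty)$ as $\delta\to0$, where $n_{l+1}\le(1+\varepsilon)p^2\pi^2n_l$.

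*Proof.* Let $\chi\ne0$ be real, smooth, and supported in $[1/b,2/b]$, with Laplace transform $\chi^*$. Choose $\tau>0$ with $\{1+2/(b\tau)\}^2\le1+\varepsilon$. Put

$$\xi=\frac{p^2\pi^2}{2\tau^2\delta^2},\qquad\mathcal B(z)=\prod_{k\ge1}\frac{k^2\delta^2-z}{k^2\delta^2+z},\qquad Q_\delta(z)=\Big(\frac z\xi\Big)^2\mathcal B(z)^p\,\chi^*(z-\mathrm i\xi).$$

Since $|\mathcal B|\le1$ on the right half-plane, $e^{z/b}Q_\delta(z)$ lies in the Hardy space $H^2$ there. By the Paley–Wiener theorem, $Q_\delta$ is the Laplace transform of a complex function $H_\delta$ supported in $[1/b,\infty)$. Define $h_\delta$ by (A.3) from $\operatorname{Re}H_\delta$. It is supported in $[0,b/2]$. The function $\operatorname{Re}Q_\delta(y^2)$ vanishes to order at least $p$ on $\delta\mathbb Z$, as required. Smoothness and the bounds follow from the form of $H_\delta$, which we now compute.

For real $u$, $\mathcal B(\mathrm i\delta^2u)=e^{-\mathrm i\Theta(u)}$, where $\Theta(u)=2\sum_{k\ge1}\arctan(u/k^2)$. From $\Theta'(u)=2\operatorname{Re}\sum_k(k^2+\mathrm iu)^{-1}$ we get

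$$|\Theta^{(l)}(u)|\le K_l(1+|u|)^{1/2-l}\quad(l\ge1),\qquad\lim_{u\to\infty}\sqrt u\,\Theta'(u)=2\int_0^\infty\frac{y^2\,dy}{1+y^4}=\frac\pi{\sqrt2}.$$

Let $\Phi_\delta(u)=p\{\Theta((\xi+u)/\delta^2)-\Theta(\xi/\delta^2)\}$. The limit above and the choice of $\xi$ give $\Phi_\delta(u)\to\tau u$ for each $u$.

For $l\ge1$ and $|u|\le\xi/2$, we have $|\Phi_\delta^{(l)}(u)|\le K_l\delta^{2l-2}$. For $|u|>\xi/2$, we have $|\Phi_\delta^{(l)}(u)|\le K_l\delta^{-2l}\le K_l'|u|^l$. So these derivatives grow at most polynomially, uniformly in $\delta$.

Fourier inversion gives $H_\delta(\lambda)=-\mathcal B(\mathrm i\xi)^pe^{\mathrm i\xi\lambda}\chi_\delta(\lambda)$, where

$$\chi_\delta(\lambda)=\frac1{2\pi}\int e^{\mathrm iu\lambda-\mathrm i\Phi_\delta(u)}(1+u/\xi)^2\chi^*(\mathrm iu)\,du .$$

The family $\chi_\delta$ is therefore bounded in the Schwartz space and converges uniformly to $\chi(\cdot-\tau)$. It follows that $h_\delta\in\mathcal H$ and, for every $k$,

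$$\delta^{2l}h_\delta^{(l)}(v)=\operatorname{Re}\Big[c_{\delta,l}\,e^{\mathrm i\xi/(2v)}\Big(\frac{p\pi}{2\tau v}\Big)^{2l}v^{-3/2}\chi_\delta\Big(\frac1{2v}\Big)\Big]+O(\delta^2v^k),\qquad|c_{\delta,l}|=1 .$$

This proves (i). Dominated convergence and the Riemann–Lebesgue lemma give

$$n_l^2=\frac12\int\Big(\frac{p\pi}{2\tau v}\Big)^{4l}v^{-3}\,\chi\Big(\frac1{2v}-\tau\Big)^2dv .$$

On the support of the integrand, $1/(2\tau v)\le1+2/(b\tau)$. This proves (ii). ∎

*The rounding bound.* Let $d=1$ if $p=1$, and $d=2$ if $p=3$. Set $\rho_\delta=c_\delta h_\delta^{(d)}$, with $c_\delta>0$ chosen so that

$$\|\rho_\delta\|^2=(L^2-L_1^2)\,(1+\varepsilon)^{-2s}\Big(\frac\delta{p\pi}\Big)^{4s}. \tag{A.14}$$

By Lemma 3, $c_\delta$ has order $\delta^{2s+2d}$, and

$$|c_\delta h_\delta^{(l)}(v)|\le K_k\,\delta^{2s}v^k,\qquad l\le d,\quad k\ge0. \tag{A.15}$$

For an integer $k\ge s$, Hölder's inequality gives $|\rho|_s\le\|\rho\|^{1-s/k}\|\rho^{(k)}\|^{s/k}$. With Lemma 3(ii), this yields $\limsup|\rho_\delta|_s^2\le L^2-L_1^2$. Since $\rho_\delta$ is bounded in this seminorm and $\|\rho_\delta\|\to0$, its Sobolev inner product with $f_0$ tends to zero. Thus $|f_0\pm\rho_\delta|_s<L$ for small $\delta$. By (A.13) and (A.15), $f_\pm=f_0\pm\rho_\delta$ are then densities satisfying B1 and B2.

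Let $p=1$, and take iid variances with densities $f_\pm$. By (A.2) and Section A.1, the two models give the same law of $D_1$. A linear estimator therefore has the same mean $\bar f$ in both. By Jensen's inequality, its maximal risk is at least $\max_\pm\|\bar f-f_\pm\|^2\ge\|\rho_\delta\|^2$.

Let $p=3$. Start from iid variances with density $f_0$. Form $\Gamma$ from $c_\delta h_\delta$ and a fixed $w$ supported in $[b/4,b/2]$. By (A.13) and (A.15), $16|\Gamma|\le f_0\otimes f_0\otimes f_0$ for small $\delta$. We may therefore use (A.5) with $E$ the whole space and block densities $f_0^{\otimes3}\pm16\Gamma$.

The two resulting sequences have marginals $f_\pm$ and generate the same law of $(D_j)$. Their mixing coefficients vanish for $k\ge7$ and never exceed $1/4$, so B3 holds. By the parallelogram law, every estimator has risk at least $\|\rho_\delta\|^2$ in one of the two models.

Neither argument involves $N$. Letting $\varepsilon\downarrow0$ and $L_1\downarrow L_0$ in (A.14) proves the lower bound in (10), uniformly in $N$.

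*The sampling bound.* It remains to show that $\mathcal R_3\ge c(\log N)^{-2s}$. We use the usual moment-matching argument. Let $J=\lceil\log_2N\rceil$, $v_0=2b/5$, and $I=[3v_0/4,5v_0/4]$. Divide $I$ into $J+1$ equal parts and place a rescaled copy of one smooth bump in each. Some nonzero linear combination $\rho$ of the bumps is orthogonal to all polynomials of degree less than $J$. Normalize it so that $\|\rho\|=cJ^{-s}$.

The supports are disjoint, so $\|\rho^{(k)}\|\le K_kJ^k\|\rho\|$ and $\sup|\rho|\le KJ^{1/2}\|\rho\|\to0$. In particular, $|\rho|_s\le Kc$. For small $c$ and large $N$, the densities $f_0\pm\rho$ satisfy B1 and B2.

The map $v\mapsto\phi_v\in L^1(\mathbb R)$ is analytic and bounded on the complex disc $|v-v_0|\le v_0/2$. Its Taylor polynomial of degree $J-1$ therefore has error at most $K2^{-J}$ on $I$. Hence $\int|q_\rho|\le K2^{-J}\|\rho\|$.

For iid variances with densities $f_0\pm\rho$, the two laws of $(X_0,Y_1,\dots,Y_N)$ are thus within total variation distance $KN2^{-J}\|\rho\|\to0$. The same bound holds for the rounded returns, for every $\delta$. Le Cam's two-point inequality gives $\mathcal R_1\ge\mathcal R_3\ge c'J^{-2s}$. Together with the rounding bound, this proves (9). ∎
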